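# About the assumptions that must be trusted when estimating a smooth unimodal density under Hellinger loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sart (2024) found the minimax Hellinger rate for a density on the line under three assumptions: its square root lies in a ball of $B^\alpha_{p,\infty}$, it is unimodal, and its tails are at most of order $|x|^{-1/\theta}$. We ask which of them must be taken on trust if the error is also to be certified by a confidence ball. For $\alpha>\max\{1,1/p-1/2\}$, $\theta\in(0,1)\cap(0,p/2]$ and large enough classes, the answer depends on $\xi=\theta(2\alpha+1-2/p)/(1-\theta)$. A confidence ball that is valid on the whole Besov ball can have the minimax size on Sart's class if and only if $\xi\le\alpha$. One that is valid for all unimodal densities can have this size if and only if $\xi\ge\alpha-2$. One of these two assumptions is therefore always enough. We also find the optimal sizes outside these ranges, up to a logarithmic factor in a sparse zone that only occurs when $p<2$.

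**MSC2020 subject classifications:** 62G07, 62G15.

**Keywords and phrases:** Besov classes, confidence balls, heavy tails, Hellinger distance, unimodality.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent real observations with common Lebesgue density $f$. We measure errors by the Hellinger distance, $h^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2$.

Sart [Sar24] studied the class
$$\mathscr F=\mathscr B\cap\mathscr U\cap\mathscr T,$$
where $\mathscr B$ requires $\sqrt f$ to lie in a ball of the Besov space $B^\alpha_{p,\infty}$, $\mathscr U$ requires $f$ to be unimodal, and $\mathscr T$ is a tail condition of index $\theta$. Suppose that
$$p\in(0,\infty],\qquad \alpha>\max\{1,1/p-1/2\},\qquad \theta\in(0,1)\cap(0,p/2].\tag{1.1}$$
His minimax rate for $h^2$ on $\mathscr F$ can then be written as $n^{-\gamma}$, where
$$\gamma=\frac{2\alpha+2\xi}{2\alpha+1+3\xi},\qquad \xi=\frac{\theta(2\alpha+1-2/p)}{1-\theta}.\tag{1.2}$$
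Both smoothness and shape contribute to this rate. The exponent $\gamma$ exceeds the exponent $2\alpha/(2\alpha+1+\xi)$ of $\mathscr B\cap\mathscr T$, and it exceeds the exponent $2/3$ of unimodal estimation.

A statistician who reports $n^{-\gamma}$ as the order of the error thus relies on three assumptions at once. Our question is how much of this reliance can be replaced by a computation from the data.

Fix $\eta\in(0,1/2)$. A Hellinger ball with random centre $\hat f$ and radius $\hat r$ is *honest* on a class $\mathscr M$ if
$$\inf_{f\in\mathscr M}\mathbb P_f\big(h(f,\hat f)\le\hat r\big)\ge1-\eta .$$
The class $\mathscr M$ represents what is trusted. For $\mathscr F\subset\mathscr M$, we set
$$\mathcal C(\mathscr F,\mathscr M)=\inf\,\sup_{f\in\mathscr F}\mathbb E_f[\hat r^2],$$
the infimum being over the balls that are honest on $\mathscr M$. We say that *trusting $\mathscr M$ is enough* if $\mathcal C(\mathscr F,\mathscr M)=O(n^{-\gamma})$. The other assumptions then make the ball small, but its coverage does not depend on them.

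Honest $\mathbb L^2$ balls are well understood, see [Li89, Bar04, CL06, RV06, Ler12, BN13]. Their size is bounded below by an estimation rate and by a testing rate. Matching balls are obtained by estimating the loss of a preliminary estimator, and we follow this scheme. Under shape constraints, there are confidence bands [HS95, Düm03] and, in regression, balls that adapt to the number of constant pieces [Bel21]. Local rates for testing a simple hypothesis on a Lipschitz or Hölder density with unbounded support are given in [BW19, CC21] for $\mathbb L^q$ distances. None of these results determines $\mathcal C(\mathscr F,\mathscr B)$ or $\mathcal C(\mathscr F,\mathscr U)$.

The Hellinger loss raises a specific difficulty. In a multinomial model with small expected counts, deciding whether this loss is small or large requires almost as many observations as estimation. The usual gain of testing over estimation is recovered when "small" is understood in the $\chi^2$ sense [DKW18]. Cells with small counts cannot be avoided here, because of the tails. We use the idea of [ADK15] of testing against a proxy that is close in $\chi^2$. The main work is to find cells on which one assumption bounds $h^2$ by $\chi^2$, while unimodality gives the reverse bound.

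Under (1.1), and when the radii defining $\mathscr B$ and $\mathscr T$ are large enough, we obtain the following answer.

First, trusting $\mathscr B$ is enough if and only if $\xi\le\alpha$. In this range, the whole gain due to unimodality can be certified without assuming unimodality.

Second, trusting $\mathscr U$ is enough if and only if $\xi\ge\alpha-2$. In this range, the whole gain due to smoothness can be certified without assuming smoothness.

The two ranges overlap and cover all cases. Hence both assumptions are needed to attain the rate $n^{-\gamma}$, but only one is needed to certify it. Trusting the tail condition in addition changes neither threshold, and trusting it alone does not allow the radius to tend to zero.

Section 2 deals with $\mathscr B$. Section 3 deals with $\mathscr U$ and compares the two. Section 4 contains the proofs. We write $|A|$ for the Lebesgue measure of a subset of $\mathbb R$ or the cardinality of a finite family. The norms of $\mathbb L^2(\mathbb R)$ and $\mathbb L^2(A)$ are $\|\cdot\|$ and $\|\cdot\|_A$. The positive constants $c,C$ may change at each occurrence. Unless stated otherwise, they depend only on $\eta$ and on the parameters of the classes, as do the constants implied by $\asymp$.

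## 2. Confidence balls when only smoothness is trusted

### 2.1. Classes of densities

Let $p\in(0,\infty]$, $\alpha>(1/p-1/2)_+$ and $\tau=\lfloor\alpha\rfloor+1$. With $\Delta^\tau_u$ the difference operator of order $\tau$ and step $u$, we set
$$\|s\|_{\alpha,p}=\|s\|_{\mathbb L^p}+\sup_{u>0}u^{-\alpha}\|\Delta_u^\tau s\|_{\mathbb L^p}.$$
This quasi-norm is equivalent to the wavelet quasi-norm of [Sar24]. We consider three classes of densities:

- $\mathscr B$ consists of those with $\|\sqrt f\|_{\alpha,p}\le R$.
- $\mathscr U$ consists of those that are non-decreasing to the left of some point and non-increasing to its right. They may be infinite at that point.
- $\mathscr T_a(M)$ consists of those with $|\{f>y\}|\le My^{-a}$ for all $y>0$.

The last condition restricts the tails when $a<1$ and the peaks when $a>1$. For $\theta\in(0,1)$, we put $\mathscr T=\mathscr T_\theta(M)$ and $\mathscr F=\mathscr B\cap\mathscr U\cap\mathscr T$.

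By the Besov embedding theorem (see also the proof of Lemma 2 in [Sar24]), there is $q>1$ such that
$$\sup_{f\in\mathscr B}\int f^q<\infty.\tag{2.1}$$
We also use Proposition 3.1 and Theorem 3.2 of [Sar24]: under (1.1), there is a density estimator $\tilde f$ such that
$$\sup_{f\in\mathscr F}\mathbb E_f[h^2(f,\tilde f)]\le Cn^{-\gamma}.\tag{2.2}$$

### 2.2. Size of the balls

We construct radii around arbitrary centres. A *radius valid on $\mathscr M$* is a statistic $\hat r(g)$, defined for every density $g$, such that
$$\mathbb P_f\big(h(f,g)\le\hat r(g)\big)\ge1-\eta\qquad\text{for all $g$ and all }f\in\mathscr M .$$
After splitting the sample, $g$ can be any density estimator.

With $\xi$ as in (1.2), define
$$\kappa_1=1-\frac{1+\xi}{4\alpha+1+\xi},\qquad \kappa_2=1-\frac{1+\xi}{4\alpha+2-2/p+2\xi},\qquad\kappa=\min\{\kappa_1,\kappa_2\}.$$
In the *dense zone* $\xi>2/p-1$, we have $\kappa=\kappa_1$ and we set $\ell_n=1$. This zone contains all the cases with $p\ge2$. In the *sparse zone* $\xi\le2/p-1$, we have $\kappa=\kappa_2$ and we set $\ell_n=\log^2n$.

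**Theorem 2.1.** *Let $p\in(0,\infty]$, $\alpha>(1/p-1/2)_+$ and $R>0$. There is a radius valid on $\mathscr B$, constructed from $\alpha,p,R,\eta$ only, with the following property. For all $\theta\in(0,1)$, $M\ge1$, $n\ge2$, $f\in\mathscr F$ and all densities $g$,*
$$\mathbb E_f[\hat r^2(g)]\le C\big[h^2(f,g)+\ell_n\,n^{-\kappa}\big].$$

The exponent cannot be improved, even if the tail condition is also trusted.

**Theorem 2.2.** *Assume (1.1). There are $R_0,M_0$, depending only on $\alpha,p,\theta$, such that for $R\ge R_0$, $M\ge M_0$ and $n$ large enough,*
$$\mathcal C(\mathscr F,\mathscr B\cap\mathscr T)\ge c\,n^{-\kappa}.$$

When $p\ge2$ and $R$ is large, no estimator is uniformly consistent on $\mathscr B$ [Sar24, Section 2.4]. The radius of Theorem 2.1 is nevertheless valid on all of $\mathscr B$, and it adapts to the tail index of a unimodal density.

As $\theta\to0$, the exponents $\kappa_1$ and $\kappa_2$ tend to those of the dense and sparse squared $\mathbb L^2$ testing rates on a compact interval [IS03, LS99]. Heavier tails slow down both rates and enlarge the dense zone.

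## 3. Trusting the shape or trusting the smoothness

We now require coverage for every unimodal density, with no restriction on its mode, peak or tails.

**Theorem 3.1.** *There is a radius valid on $\mathscr U$, constructed from $\eta$ only, with the following property. For all $\theta\in(0,1)$, $q>1$, $M\ge1$, $n\ge2$, $f\in\mathscr U\cap\mathscr T_\theta(M)\cap\mathscr T_q(M)$ and all densities $g$,*
$$\mathbb E_f[\hat r^2(g)]\le C\big[h^2(f,g)+n^{-4/5}\big].$$

The exponent $4/5$ corresponds to the sample size $\varepsilon^{-5/2}$ in the total variation identity tests of [DKN15] for discrete unimodal distributions. What matters here is that, for the Hellinger loss, polynomial tails and an unbounded peak do not degrade it. Since $\kappa$ does depend on the tails, the two assumptions are useful in different ranges.

**Theorem 3.2.** *Assume (1.1). There are $R_0,M_0$, depending only on $\alpha,p,\theta$, such that for $R\ge R_0$, $M\ge M_0$ and $n$ large enough,*
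$$c\,[n^{-\gamma}+n^{-\kappa}]\le\mathcal C(\mathscr F,\mathscr B\cap\mathscr T)\le\mathcal C(\mathscr F,\mathscr B)\le C\,[n^{-\gamma}+\ell_nn^{-\kappa}],$$
$$c\,[n^{-\gamma}+n^{-4/5}]\le\mathcal C(\mathscr F,\mathscr U\cap\mathscr T)\le\mathcal C(\mathscr F,\mathscr U)\le C\,[n^{-\gamma}+n^{-4/5}],$$
*and $\mathcal C(\mathscr F,\mathscr T)\ge c$.*

We do not know whether a logarithmic factor is needed in the sparse zone. It has no effect on the answer to our question.

**Corollary 3.3.** *Under the assumptions of Theorem 3.2:*

1. *Trusting $\mathscr B$ is enough if and only if $\xi\le\alpha$.*
2. *Trusting $\mathscr U$ is enough if and only if $\xi\ge\alpha-2$.*
3. *Trusting $\mathscr B\cup\mathscr U$ is enough if and only if $\alpha-2\le\xi\le\alpha$.*

*In particular, $\min\{\mathcal C(\mathscr F,\mathscr B),\mathcal C(\mathscr F,\mathscr U)\}\asymp n^{-\gamma}$.*

For $p=\infty$, the first two conditions read
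$$\theta\le\frac{\alpha}{3\alpha+1}\qquad\text{and}\qquad\theta\ge\frac{\alpha-2}{3\alpha-1}.$$
With Cauchy tails, $\theta=1/2$, it is thus enough to trust the shape, and it is not enough to trust the smoothness, whatever $\alpha>1$. With $\alpha>2$ and $\theta$ small, the roles are reversed. In the third case of the corollary, the ball keeps its coverage when either assumption fails, provided that the other holds.

Our radii involve an optimization over an infinite family. We make no claim about their computational cost.

## 4. Proofs

We put $\beta=\alpha+1/2-1/p>0$ and will use the identities
$$\xi=\frac{2\theta\beta}{1-\theta},\qquad(1-\theta)(1+\xi)=1+2\alpha\theta-\frac{2\theta}p,\qquad 1-\kappa_2=\frac{1+\xi}{2/p+4\beta+2\xi}.\tag{4.1}$$
We have $\kappa\in(0,1)$. The dense zone is also described by $\alpha\theta>1/p-1/2$.

### 4.1. Proof of Theorem 2.1

#### 4.1.1. A general construction

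Let $\nu=\lfloor n/2\rfloor$. Let $P$ be the law with density $f$, and $P_\nu$ the empirical measure of $X_1,\dots,X_\nu$. By the Vapnik–Chervonenkis inequalities for relative deviations [BBL05, Theorem 5.1], with probability at least $1-1/\nu$, every interval $J$ satisfies
$$|P_\nu(J)-P(J)|^2\le C\max\{P_\nu(J),P(J)\}\,\frac{\log\nu}{\nu},$$
where $C$ is numerical. Hence, for $\delta=c_\star(\log\nu)/\nu$ with $c_\star$ a large numerical constant, the event
$$\mathcal A=\Big\{\sup_J\big|\sqrt{P_\nu(J)}-\sqrt{P(J)}\big|<\sqrt\delta/2\Big\}$$
has probability at least $1-1/\nu$. We assume that $\nu\ge2/\eta$ and $1/\nu\le\delta\le1/32$. For the finitely many other values of $n$, we take $\hat r=1$.

Consider a second density $f_0$, with law $Q$. We write
$$s=\sqrt f,\qquad t=\sqrt{f_0},\qquad d_J=\sqrt{P(J)}-\sqrt{Q(J)}=\|s\|_J-\|t\|_J .$$
Then
$$|d_J|\le\|s-t\|_J,\qquad d_J^2\le\frac{(P(J)-Q(J))^2}{Q(J)},\qquad\|s-t\|_J^2\le2d_J^2+3Q(J).\tag{4.2}$$
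We say that $f$ is *close* to $f_0$ if $d_J^2\le\delta$ for every interval $J$, bounded or not.

Fix a class $\mathscr M$ and a number $c_0$. A *design* consists of a reference density $f_0$, a finite family $\mathcal K$ of disjoint intervals, a number $\omega>0$ and a cost $\Phi$, subject to three conditions. The first is
$$Q(J)\ge\omega\ \text{ for all }J\in\mathcal K,\qquad\Phi\ge\max\big\{\omega|\mathcal K|,\ (\nu^2\omega)^{-1},\ \nu^{-1}\big\}.\tag{4.3}$$
The other two concern $\chi(f)=\sum_{J\in\mathcal K}(P(J)-Q(J))^2/Q(J)$:
$$\|s-t\|^2\le c_0\,\chi(f)+\Phi\qquad\text{for all }f\in\mathscr M\text{ close to }f_0,\tag{4.4}$$
$$\chi(f)\le c_0\|s-t\|^2+\Phi\qquad\text{for all }f\in\mathscr U\text{ close to }f_0.\tag{4.5}$$

**Proposition 4.1.** *There is a radius valid on $\mathscr M$, constructed from $\mathscr M,c_0,\eta$ only, with the following property. If $f\in\mathscr U$ is the reference density of a design with cost $\Phi_f$, then*
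$$\mathbb E_f[\hat r^2(g)]\le C[h^2(f,g)+\Phi_f]$$
*for all $g$, where $C$ depends only on $c_0$ and $\eta$.*

*Proof.* Call a design compatible if $\sup_J|\sqrt{P_\nu(J)}-\sqrt{Q(J)}|<\sqrt\delta/2$. If there is none, set $\hat r(g)=1$. Otherwise, select a compatible design that minimizes $\|t-\sqrt g\|^2+\Phi$ to within $1/\nu$. Compatibility is an open condition on $t\in\mathbb L^2$. We may therefore select from a fixed countable family of designs whose pairs $(t,\Phi)$ are dense among all such pairs. This makes the selection measurable in the data and in $g$.

For $\nu<i\le2\nu$, define
$$Y_i=\Big(\frac{\mathbb 1_J(X_i)-Q(J)}{\sqrt{Q(J)}}\Big)_{J\in\mathcal K},\qquad\hat\chi=\frac1{\nu(\nu-1)}\sum_{i\ne j}\langle Y_i,Y_j\rangle .$$
With $z=(192/\eta)^2$, we set
$$\hat r^2(g)=\min\big\{1,\ \|t-\sqrt g\|^2+c_0(2\hat\chi_++z\Phi)+\Phi\big\}.$$

We work conditionally on $X_1,\dots,X_\nu$ and write $\chi=\chi(f)$. The mean $y$ of $Y_i$ has squared norm $\chi$, so $\mathbb E\hat\chi=\chi$. Its covariance matrix satisfies $\Sigma\preceq\operatorname{diag}(P(J)/Q(J))$. Moreover,
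$$\max_J\frac{P(J)}{Q(J)}\le1+\sqrt{\chi/\omega},\qquad\sum_J\frac{P(J)^2}{Q(J)^2}\le2|\mathcal K|+\frac{2\chi}\omega .$$
Hoeffding's decomposition and (4.3) give
$$\begin{aligned}\operatorname{Var}\hat\chi&=\frac4\nu\,y^\top\Sigma y+\frac{2\operatorname{tr}\Sigma^2}{\nu(\nu-1)}\\&\le\frac{4\chi}\nu\big(1+\sqrt{\chi/\omega}\big)+\frac8{\nu^2}\Big(|\mathcal K|+\frac\chi\omega\Big)\le24\,\Phi^{1/2}\max\{\chi,\Phi\}^{3/2}.\end{aligned}$$
If $\chi>z\Phi$, Chebyshev's inequality yields $\mathbb P(\hat\chi<\chi/2)\le96z^{-1/2}=\eta/2$. In all cases, then, $\chi\le2\hat\chi_++z\Phi$ with probability at least $1-\eta/2$.

On $\mathcal A$, the density $f$ is close to the selected reference. Since $h^2(f,g)\le\|s-t\|^2+\|t-\sqrt g\|^2$, validity follows from (4.4) and $\mathbb P(\mathcal A^c)\le\eta/2$.

Suppose now that $f\in\mathscr U$ is the reference of a design with cost $\Phi_f$. On $\mathcal A$ this design is compatible, so the selected one satisfies
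$$\|t-\sqrt g\|^2+\Phi\le2h^2(f,g)+\Phi_f+1/\nu .$$
The variance bound gives $\mathbb E\hat\chi_+\le6(\chi+\Phi)$. By (4.5) and the triangle inequality, the conditional expectation of $\hat r^2(g)$ is thus at most $C[h^2(f,g)+\Phi_f]$ on $\mathcal A$. The event $\mathcal A^c$ contributes at most $1/\nu\le\Phi_f$. □

#### 4.1.2. Designs for a Besov ball

For a bounded interval $I$, let $E_I(s)$ be the $\mathbb L^2(I)$ distance from $s$ to the polynomials of degree less than $\tau$. Put $K=4\tau^2$. We call *subcells* of $I$ the $K$ intervals of equal length that partition it. The next two lemmas are proved in Section 4.1.3.

**Lemma 1.** *Let $s,t\in\mathbb L^2(I)$ be non-negative. Then*
$$\|s-t\|_I^2\le C_\tau\Big[\big(E_I(s)+E_I(t)\big)^2+\sum_J\big(\|s\|_J-\|t\|_J\big)^2\Big],$$
*where the sum is over the subcells of $I$, and $C_\tau$ depends only on $\tau$.*

**Lemma 2.** *Let $f\in\mathscr B$. For any family of disjoint intervals $I$ of common length $w$, the $\ell^p$ quasi-norm of $(E_I(\sqrt f))_I$ is at most $Cw^\beta$.*

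We apply Proposition 4.1 with $\mathscr M=\mathscr B$ and $c_0=\max\{C_\tau,16\}$. Neither depends on $\theta$ or $M$. It is enough to show that every $f_0\in\mathscr F$ is the reference of a design with cost at most $C\ell_n\nu^{-\kappa}$.

*Construction.* In the dense zone, choose $\vartheta\in(0,\theta)$ with $\alpha\vartheta>1/p-1/2$. In the sparse zone, take $\vartheta=\theta$. Set
$$\varepsilon=\nu^{-\kappa},\qquad k=\nu\varepsilon,\qquad\lambda=\varepsilon^{1/(1-\theta)},\qquad\lambda_i=2^i\lambda,\qquad w_i=2^{-i\vartheta}\lambda^{-\theta}k^{-2}.$$
The products $\lambda_iw_i$ increase with $i$, and $\lambda w_0=(\nu^2\varepsilon)^{-1}\le1/\nu\le\delta$.

The tail condition gives
$$Q(f_0\le y)\le\int_0^y|\{f_0>u\}|\,du\le\frac{My^{1-\theta}}{1-\theta}.\tag{4.6}$$
By (2.1), there is an integer $i_1\le C\log\nu$ with $Q(f_0>\lambda_{i_1})\le\delta$.

For $0\le i<i_1$, the set $\{\lambda_i<f_0\le2\lambda_i\}$ is a union of at most two disjoint intervals $S$, of total length at most $M\lambda_i^{-\theta}$. We say that they have level $i$. Discard $S$ if $Q(S)<3\delta$. Otherwise, remove from each end of $S$ an interval of $Q$-measure $\delta$, and call $S'$ the remaining interval. Divide $S'$ into $\lceil|S'|/w_i\rceil$ cells of equal length. Let $\mathcal K$ be the family of all the subcells of all these cells.

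If $S'$ has a single cell, its subcells have $Q$-measure at least $Q(S')/(2K)\ge\delta/(2K)$. Otherwise its cells have length at least $w_i/2$. A subcell $J$ of level $i$ therefore satisfies
$$Q(J)\ge\frac{\min\{\lambda_iw_i,\delta\}}{2K}\ge\omega:=\frac{\lambda w_0}{2K}.\tag{4.7}$$
We have $(\nu^2\omega)^{-1}=2K\varepsilon$ and
$$\omega|\mathcal K|\le\lambda w_0\sum_{i<i_1}\Big(1+\frac{M\lambda_i^{-\theta}}{w_i}\Big)\le\frac{i_1}\nu+M\varepsilon\sum_{i<i_1}2^{-i(\theta-\vartheta)}\le C\ell_n\varepsilon .$$
Thus (4.3) holds with $\Phi=C\ell_n\varepsilon$.

*Proof of (4.4).* Let $f\in\mathscr B$ be close to $f_0$. The complement $D$ of the union of the $S'$ consists of at most $C\log\nu$ intervals. By (4.6), $Q(D)\le C(\varepsilon+\delta\log\nu)$. Since $\kappa<1$, it follows from (4.2) that
$$\|s-t\|_D^2\le C\varepsilon.\tag{4.8}$$

We claim that, for an interval $S'$ of level $i$,
$$\|s-t\|_{S'}^2\le c_0\sum_{J\in\mathcal K,\,J\subset S'}d_J^2+CB_i,\tag{4.9}$$
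where
$$B_i=\begin{cases}\lambda_i^{-\theta(1-2/p)}\,w_i^{2\alpha}&\text{if }p\ge2,\\ \min\{\lambda_iw_i,\delta\}^{1-p/2}\,w_i^{p\beta}&\text{if }p<2.\end{cases}$$
Write $E_I=E_I(s)+E_I(t)$. If $p\ge2$, Lemma 2 and Hölder's inequality bound the sum of $E_I^2$ over the cells of $S'$ by $C|S'|^{1-2/p}w_i^{2\alpha}$. Lemma 1 then gives (4.9).

If $p<2$, we prove two bounds. First, each cell has $Q(I)\le2\lambda_iw_i$. On each cell, we use the better of Lemma 1 and the last inequality of (4.2) summed over the subcells. This gives (4.9) with the remainder
$$C\sum_I\min\{E_I^2,\lambda_iw_i\}\le C(\lambda_iw_i)^{1-p/2}\sum_IE_I^p\le C(\lambda_iw_i)^{1-p/2}w_i^{p\beta}.$$

Second, starting from the cells of $S'$, we repeatedly bisect every interval with $E_I^2>\delta$, in the manner of [BS67]. By Lemma 2, the number of bisections is at most
$$C\delta^{-p/2}\sum_{j\ge0}(2^{-j}w_i)^{p\beta}\le C\delta^{-p/2}w_i^{p\beta}.$$
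The number of final intervals that are not original cells is at most twice this. On each of them $\|s-t\|_I^2\le C\delta$, by Lemma 1 and closeness. Over the cells that were not bisected, $\sum E_I^2\le\delta^{1-p/2}\sum E_I^p$. Applying Lemma 1 to these cells gives (4.9) with the remainder $C\delta^{1-p/2}w_i^{p\beta}$. The claim is proved.

It remains to sum the $B_i$. In the dense zone, $k^{-4\alpha}=\varepsilon^{1+\xi}$. By (4.1), this means that $w_0^{2\alpha}=\lambda^{1-2\theta/p}$. Hence $B_i\le\varepsilon2^{-2i\alpha\vartheta}$ when $p\ge2$. When $p<2$,
$$B_i\le\lambda_i^{1-p/2}w_i^{p\alpha}=\varepsilon\,2^{-ip(\alpha\vartheta+1/2-1/p)}.$$
In both cases $\sum_iB_i\le C\varepsilon$.

In the sparse zone, put $y_i=\lambda_iw_i$. Then $w_i^{1-\theta}=y_i^{-\theta}k^{-2}$, so that $w_i^{p\beta}=y_i^{-p\xi/2}k^{-p(2\beta+\xi)}$. Here $p(1+\xi)/2\le1$, and (4.1) gives $k^{1+p(2\beta+\xi)}=\nu^{p(1+\xi)/2}$. Therefore
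$$B_i\le\delta^{1-p(1+\xi)/2}k^{-p(2\beta+\xi)}=(\nu\delta)^{1-p(1+\xi)/2}\,\varepsilon\le C\varepsilon\log\nu ,$$
and $\sum_{i<i_1}B_i\le C\varepsilon\log^2\nu$. Together with (4.2), (4.8) and (4.9), these bounds prove (4.4) with $\Phi=C\ell_n\varepsilon$.

*Proof of (4.5).* Let $f\in\mathscr U$ be close to $f_0$. A subcell with $P(J)\le9Q(J)$ contributes at most $16d_J^2$ to $\chi(f)$. Such subcells contribute at most $16\|s-t\|^2$ in total.

Suppose that an interval $S'$ of level $i$ contains a subcell with $P(J)>9Q(J)$. We first show that $\lambda_i$ is bounded below. The set $V=\{f>8\lambda_i\}$ is an interval. For such a subcell, $P(J)\le8Q(J)+P(V\cap J)$, whence
$$P(J)\le9P(V\cap J).\tag{4.10}$$
In particular $V$ meets $S'$. On the interval $V\cap S$ we have $f>4f_0$, so closeness implies $Q(V\cap S)<\delta$ and $P(V\cap S)\le4\delta$. Thus $V$ contains neither of the two end pieces removed from $S$. It follows that $V\subset S$ and $P(V)\le4\delta\le1/8$.

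Choose the constant $y_0$ for which the right-hand side of (4.6) equals $1/2$. The interval $U=\{f_0>y_0\}$ satisfies $Q(U)\ge1/2$ and $|U|\le1/y_0$. By closeness,
$$\tfrac14\le P(U)\le P(V)+8\lambda_i/y_0 .$$
Hence $\lambda_i\ge y_0/64$, and
$$\lambda_iw_i=\frac{(\lambda_i/\lambda)^{1-\vartheta}}{\nu^2\varepsilon}\ge\frac{c}{\nu^2\varepsilon\,\lambda^{1-\vartheta}}.$$

By (4.7) and (4.10), the subcells of $S'$ with $P(J)>9Q(J)$ contribute to $\chi(f)$ at most
$$\frac{162K\,P(V)^2}{\min\{\lambda_iw_i,\delta\}}\le C\big(\delta+\varepsilon\lambda^{1-\vartheta}\log^2\nu\big).$$
There are at most $C\log\nu$ intervals $S'$, and $\lambda$ is a negative power of $\nu$. The total is therefore at most $C\varepsilon$. This proves (4.5) and the theorem. □

#### 4.1.3. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Put $E=E_I(s)+E_I(t)$, $u=s-t$ and $v=s+t$. There are polynomials $\pi_1,\pi_2$ of degree less than $\tau$ with $\|u-\pi_1\|_I\le E$ and $\|v-\pi_2\|_I\le E$.

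Let $a=\sup_I|\pi_1|$. Markov's inequality for polynomials gives $\sup_I|\pi_1'|\le2\tau^2a/|I|$. After exchanging $s$ and $t$ if necessary, there is thus a subcell $J$ on which $\pi_1\ge a/2$. Since $\|u\|_I\le E+a\sqrt{K|J|}$, it suffices to bound $a\sqrt{|J|}$.

By equivalence of norms on polynomials, $\int_J|\pi_2|\ge c_1\sqrt{|J|}\,\|\pi_2\|_J$ for some $c_1\in(0,1]$ depending only on $\tau$. If $\|v\|_J\le4E/c_1$, we use $|u|\le v$ to get
$$\tfrac a2\sqrt{|J|}\le\|\pi_1\|_J\le\|v\|_J+E\le(1+4/c_1)E .$$
Otherwise,
$$\int_Jv\ge\sqrt{|J|}\,\big(c_1\|v\|_J-2E\big)\ge\tfrac{c_1}2\sqrt{|J|}\,\|v\|_J,$$
and therefore
$$\|s\|_J^2-\|t\|_J^2=\int_Juv\ge\frac a2\int_Jv-E\|v\|_J\ge\|v\|_J\Big(\frac{c_1}4a\sqrt{|J|}-E\Big).$$
The left-hand side is at most $2\|v\|_J\,\big|\|s\|_J-\|t\|_J\big|$. Dividing by $\|v\|_J$ gives the result. □

*Proof of Lemma 2.* Let $\pi_I$ be a best $\mathbb L^p(I)$ approximation of $s=\sqrt f$ of degree less than $\tau$. Whitney's theorem with the averaged modulus of smoothness [DL93, Chapters 6 and 12] states that
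$$\|s-\pi_I\|_{\mathbb L^p(I)}^p\le\frac C{|I|}\int_0^{|I|}\!\!\int_I|\Delta^\tau_us(x)|^p\,dx\,du,$$
with the usual modification for $p=\infty$. The $\ell^p$ quasi-norm of these errors is thus at most $Cw^\alpha$. When $p\ge2$, Hölder's inequality concludes.

When $p<2$, let $u_j$ equal $\pi_J-\pi_{\hat J}$ on each interval $J$ obtained by $j$ successive bisections, where $\hat J$ is the parent of $J$. Then $s-\pi_I=\sum_{j\ge1}u_j$ in $\mathbb L^p(I)$. Equivalence of norms on polynomials gives
$$\sum_I\|u_j\|_I^p\le\sum_J\|u_j\|_J^p\le C(2^{-j}w)^{p/2-1}\sum_J\|u_j\|^p_{\mathbb L^p(J)}\le C(2^{-j}w)^{p\beta}.$$
The series therefore converges in $\mathbb L^2(I)$, and $E_I(s)\le\sum_j\|u_j\|_I$. We sum over $j$ with the triangle inequality in $\ell^p$, or with the subadditivity of $x\mapsto x^p$ when $p<1$. □

### 4.2. Proof of Theorem 2.2

All our lower bounds use one family of densities. As in [Sar24], the perturbations are placed on a long and low part of the density.

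Let $\zeta$ be an even $C^\infty$ function supported on $[-1,1]$, with $\zeta'<0$ on $(0,1)$ and $\|\zeta\|=1$. Let $\psi\ne0$ be a $C^\infty$ function supported in $(0,1)$, with $\int\psi=0$. For $b>0$ with $3b^{2-2\theta}<1$, put $L=b^{-2\theta}$ and
$$f_0(x)=\big(a\zeta(x)+b\,\zeta(x/(3L))\big)^2,$$
where $a\in(0,1]$ makes $f_0$ a density. It is unimodal, and $f_0\asymp b^2$ on $[L,2L]$.

Let $N\ge1$ be an integer, $\rho\in(0,1]$, and $v>0$ a small constant. For $\sigma\in\{-1,0,1\}^N$, set
$$w=\frac LN,\qquad\phi_i(x)=v\rho b^2\,\psi\Big(\frac{x-L}w-i+1\Big),\qquad f_\sigma=f_0+\sum_{i=1}^N\sigma_i\phi_i .$$
For small $v$ we have $|\phi_i|\le f_0/2$, so $f_\sigma$ is a density. With $\mu=\rho^2b^{2-2\theta}/N$,
$$a_i:=\int\frac{\phi_i^2}{f_0}\asymp v^2\mu,\qquad h^2(f_\sigma,f_{\sigma'})\asymp v^2\mu\sum_i\mathbb 1_{\sigma_i\ne\sigma_i'},\tag{4.11}$$
where the implied constants depend only on $\zeta$ and $\psi$. Let $\Sigma_m$ be the set of $\sigma$ with at most $m$ non-zero coordinates.

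**Lemma 3.** *Assume (1.1). There are $R_0,M_0$, depending only on $\alpha,p,\theta$, such that the following holds for $R\ge R_0$, $M\ge M_0$ and $v$ small enough. We have $f_0\in\mathscr F$, and $f_\sigma\in\mathscr T$ for all $\sigma$. If $\rho\le1/N$, then $f_\sigma\in\mathscr U$. Finally, $f_\sigma\in\mathscr B$ if $\sigma\in\Sigma_m$, $m\le N$, and*
$$\rho\,b^{(1-\theta)(1+\xi)}N^\alpha(m/N)^{1/p}\le1 .\tag{4.12}$$

**Lemma 4.** *Suppose that $m$ divides $N$, that $n\mu\le\min\{1,\sqrt N/m\}$, and that $v$ is a small enough constant depending on $\eta$. Any ball that is honest on $\{f_\sigma:\sigma\in\Sigma_m\}$ satisfies $\mathbb E_{f_0}[\hat r^2]\ge c\,m\mu$.*

In the dense zone, take
$$m=N=\lceil n^{2(1-\kappa_1)}\rceil,\qquad\rho=1,\qquad b^{(1-\theta)(1+\xi)}=N^{-\alpha}.$$
Then $b\to0$ and (4.12) holds. Moreover $n\mu\sqrt N=nN^{-1/(2(1-\kappa_1))}\in[c,1]$. The two lemmas give a lower bound of order $\sqrt N/n\asymp n^{-\kappa_1}$.

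In the sparse zone, take
$$m=\lfloor n^{1-\kappa_2}\rfloor,\qquad N=m^2,\qquad\rho=1,\qquad b^{2-2\theta}=m^2/n .$$
Condition (1.1) implies $2\alpha>1/p$. Hence $1-\kappa_2<1/2$ and $b\to0$. The left-hand side of (4.12) equals $m^{2\alpha+1-1/p+\xi}\,n^{-(1+\xi)/2}$, which is at most one. Finally $n\mu=1=\sqrt N/m$. The lower bound is of order $m/n\asymp n^{-\kappa_2}$. □

*Proof of Lemma 3.* The density $f_\sigma$ is at most $C$ on $[-1,1]$ and at most $Cb^2$ elsewhere. It vanishes outside $[-3L,3L]$. As $L=b^{-2\theta}$, it belongs to $\mathscr T_\theta(M_0)$.

On $[L,2L]$ we have $f_0'\le-cb^2/L$ and $|\phi_i'|\le Cv\rho Nb^2/L$. This gives unimodality when $\rho N\le1$ and $v$ is small.

Since $\theta\le p/2$, we have $bL^{1/p}\le1$. By scaling, $\|\sqrt{f_0}\|_{\alpha,p}\le C$. For $\sigma\in\Sigma_m$, the function
$$e=\sqrt{f_\sigma}-\sqrt{f_0}=\frac{\sum_i\sigma_i\phi_i}{\sqrt{f_\sigma}+\sqrt{f_0}}$$
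is supported on at most $m$ intervals of length $w$. In the variable $x/w$, the functions $f_0/b^2$ and $f_\sigma/b^2$ are bounded below on these intervals and have bounded derivatives, because $w\le L$. Thus $|e^{(j)}|\le C\rho bw^{-j}$ for $0\le j\le\tau$. It follows that $\|e\|_{\mathbb L^p}\le CbL^{1/p}\le C$ and
$$\|\Delta_u^\tau e\|_{\mathbb L^p}\le C\rho b(mw)^{1/p}\min\{1,(u/w)^\tau\}\le C\rho b(mw)^{1/p}w^{-\alpha}u^\alpha .$$
By (4.1), $\rho b(mw)^{1/p}w^{-\alpha}$ is the left-hand side of (4.12). □

*Proof of Lemma 4.* We use Ingster's mixture method [IS03] and the standard reduction from confidence sets to tests [RV06]. Split the coordinates into $m$ groups of size $N/m$. Independently in each group, pick one coordinate uniformly and give it a uniform sign. Set the other coordinates to zero.

Let $Z$ be the likelihood ratio of the resulting mixture with respect to $\mathbb P_{f_0}$. For two independent draws $\sigma,\sigma'$,
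$$\mathbb E_{f_0}Z^2=\mathbb E\Big(1+\sum_i\sigma_i\sigma_i'a_i\Big)^n\le\Big[1+\frac mN\big(\cosh(n\max_ia_i)-1\big)\Big]^m\le e^{Cv^4}.$$
For small $v$, the total variation distance between the mixture and $\mathbb P_{f_0}$ is therefore at most $1/2-\eta$.

Under the mixture, the ball contains some $f_\sigma$ with exactly $m$ non-zero coordinates with probability at least $1-\eta$. Under $\mathbb P_{f_0}$, it thus contains both $f_0$ and such an $f_\sigma$ with probability at least $1/2-\eta$. On this event $\hat r^2\ge cv^2m\mu$, by (4.11). □

### 4.3. Proof of Theorem 3.1

We apply Proposition 4.1 with $\mathscr M=\mathscr U$ and $c_0=16$. Let $f_0\in\mathscr U\cap\mathscr T_\theta(M)\cap\mathscr T_q(M)$. We construct a design with reference $f_0$ and cost $C\nu^{-4/5}$, using the notation of Section 4.1.1. After a translation, the mode of $f_0$ is $0$. Then
$$t(x)\le(M/|x|)^{1/(2a)}\qquad\text{for }a\in\{\theta,q\},\ x\ne0.\tag{4.13}$$

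*Construction.* Let $\omega=\nu^{-6/5}$. By (4.13), there is a power of two $W\ge2$, with $\log W\le C\log\nu$, such that $Q(|x|\ge W)\le\delta$ and every interval of length $1/W$ has $Q$-measure at most $\delta$.

For an interval $I$, let $I^*$ be the closed concentric interval that is five times longer. Call a dyadic subinterval $I$ of $[-W,W)$ *rough* if
$$|I|>1/W\qquad\text{and}\qquad|I|\,\big(\sup\nolimits_{I^*}t-\inf\nolimits_{I^*}t\big)^2>\omega .$$
Starting from $[-W,0)$ and $[0,W)$, bisect rough intervals until none is left. The final intervals are the cells. A cell is *light* if $Q(I)\le\delta$. The other cells form $\mathcal K$.

The lengths of two adjacent cells differ by a factor of at most two. Indeed, suppose that $I'$ is adjacent to $I$ and $|I'|\le|I|/4$. The parent of $I'$ is rough, and its fivefold enlargement is contained in $I^*$. Then $I$ would be rough.

*Number of cells.* Fix a dyadic length $w$ and an integer $k\ge1$. At most $2k+4$ dyadic intervals of length $w$ have an enlargement that meets $(-kw,kw)$. By monotonicity, the oscillations of $t$ on the other enlargements sum to at most $5(t(kw)+t(-kw))$. The number of rough intervals of length $w$ is therefore at most
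$$2k+4+10\,(M/(kw))^{1/(2a)}\sqrt{w/\omega}.$$
With $k=\lceil(w^{a-1}\omega^{-a})^{1/(2a+1)}\rceil$, this is at most
$$C\big[1+\omega^{-1/3}(w\omega^{-1/3})^{(a-1)/(2a+1)}\big].$$
We take $a=\theta$ for $w\ge\omega^{-1/3}$ and $a=q$ for smaller $w$, if the factor in brackets is written with $w\omega^{-1/3}$ replaced by its value relative to the crossing scale. More explicitly, $w\omega^{-1/3}=1$ at $w=\omega^{1/3}$, so the choice that we use is
$$a=\theta\ \text{ if }w\ge\omega^{1/3},\qquad a=q\ \text{ if }w<\omega^{1/3}.$$
Both sums over dyadic $w$ are then geometric. The number of cells is at most $C(\log\nu+\omega^{-1/3})\le C\nu^{2/5}$. Since $\delta\ge\omega$, condition (4.3) holds with $\Phi=C\nu^{-4/5}$.

*Number of light cells.* A light cell of length $w<W$ meets the set $\{t\le\sqrt{\delta/w}\}$, and so does its rough parent. This set is a union of two half-lines, on each of which $t$ is monotone. At most $12$ such parents have an enlargement that contains an endpoint of these half-lines. The other enlargements lie inside the half-lines, and their oscillations sum to at most $10\sqrt{\delta/w}$. Each of these oscillations exceeds $\sqrt{\omega/(2w)}$.

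There are thus at most $C\sqrt{\delta/\omega}\,\log\nu$ light cells in all. If $f$ is close to $f_0$, (4.2) gives
$$\sum_{I\text{ light}}\big(d_I^2+\|s-t\|_I^2\big)+\|s-t\|^2_{\{|x|\ge W\}}\le C\delta^{3/2}\omega^{-1/2}\log\nu\le C\nu^{-4/5}.\tag{4.14}$$

*Proof of (4.5).* For $I\in\mathcal K$, closeness implies $P(I)\le4Q(I)$. Hence $\chi(f)\le9\sum_Id_I^2\le9\|s-t\|^2$.

*Proof of (4.4).* Let $f\in\mathscr U$ be close to $f_0$. Consider three consecutive intervals $I^-,I,I^+$ with $|I|\le2|I^\pm|$, and suppose that $s$ is monotone on their union. On $I$, the function $s$ lies between its quadratic means on $I^-$ and $I^+$. Hence, for any constant $z\ge0$,
$$\|s-z\|_I^2\le2\sum_\pm\big(\|s\|_{I^\pm}-\|z\|_{I^\pm}\big)^2.\tag{4.15}$$

Let $I\in\mathcal K$ and $z=\inf_It$. Since $I$ is not light, $|I|>1/W$. Since it is not rough, $|t-z|^2\le\omega/|I|$ on $I^*$, which contains the neighbouring cells. If $I$ has two neighbours and $s$ is monotone on the union of the three cells, (4.15) yields
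$$\|s-t\|_I^2\le2\|s-z\|_I^2+2\omega\le8\big(d_{I^-}^2+d_{I^+}^2\big)+C\omega.\tag{4.16}$$

At most five cells of $\mathcal K$ are not covered by this argument: the two extreme cells, and three cells around a mode of $f$. Split such a cell $I$ into at most two intervals $A$ on which $s$ is monotone. Cut each $A$ at the distances $2^{-j}|A|$, $1\le j\le\lceil\log_2\nu\rceil$, from both of its endpoints. This gives at most $C\log\nu$ pieces $J$, and the lengths of adjacent pieces of $A$ differ by a factor of at most two. By closeness,
$$\big|\|s\|_J-\|z\|_J\big|\le\sqrt\delta+\|t-z\|_J .$$
We apply (4.15) to the inner pieces of $A$. For its two end pieces, we use
$$\|s-z\|_J\le\big|\|s\|_J-\|z\|_J\big|+2\|z\|_J,\qquad\|z\|_J^2\le z^2|I|/\nu\le1/\nu .$$
Since $\|t-z\|_I^2\le\omega$, summing over the pieces gives
$$\|s-t\|_I^2\le C(\omega+\delta\log\nu).\tag{4.17}$$

Adding (4.14), (4.16) and (4.17), we get
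$$\|s-t\|^2\le16\sum_{I\in\mathcal K}d_I^2+C\nu^{-4/5}\le16\chi(f)+C\nu^{-4/5}.\qquad\square$$

### 4.4. Proof of Theorem 3.2

For the upper bounds, compute the estimator $\tilde f$ of (2.2) on one half of the sample. Compute $\hat r(\tilde f)$ on the other half, using Theorem 2.1 or Theorem 3.1. The latter applies because (2.1) gives $\mathscr B\subset\mathscr T_q(M')$ for some $M'$. Conditioning on $\tilde f$ proves both honesty and the bounds on the size.

For the lower bounds, we use the family of Section 4.2. The term $n^{-\kappa}$ is given by Theorem 2.2.

Take $b$ fixed, $m=N=\lceil n^{2/5}\rceil$ and $\rho=1/N$. All the $f_\sigma$ belong to $\mathscr U\cap\mathscr T$, and $n\mu\sqrt N\le1$. Lemma 4 gives
$$\mathcal C(\mathscr F,\mathscr U\cap\mathscr T)\ge cN^{-2}\ge cn^{-4/5}.$$

Take $b$ fixed, $m=N=n^2$ and $\rho=1$. All the $f_\sigma$ belong to $\mathscr T$, and again $n\mu\sqrt N\le1$. Lemma 4 gives $\mathcal C(\mathscr F,\mathscr T)\ge c$.

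It remains to show that $\mathcal C(\mathscr F,\mathscr F)\ge cn^{-\gamma}$. This requires a version in probability of [Sar24, Theorem 3.3]. Take
$$m=N=\lceil n^{1-\gamma}\rceil,\qquad\rho=1/N,\qquad b^{(1-\theta)(1+\xi)}=N^{1-\alpha}.$$
Then $b\to0$, all the $f_\sigma$ belong to $\mathscr F$ by Lemma 3, and $\mu=N^{-1/(1-\gamma)}\asymp1/n$.

The Varshamov–Gilbert lemma [Tsy09, Lemma 2.9] provides at least $2^{N/8}$ vectors of $\{-1,1\}^N$ that differ pairwise in at least $N/8$ coordinates. By (4.11), the corresponding densities are separated by $cv^2N\mu$ in $h^2$. The Kullback–Leibler divergence of $\mathbb P_{f_\sigma}$ from $\mathbb P_{f_0}$ is at most $n\sum_ia_i\le Cv^2N$.

For $v$ small and $n$ large, Fano's inequality therefore gives, for any centre $\hat f$, a vector $\sigma$ such that
$$\mathbb P_{f_\sigma}\big(h^2(f_\sigma,\hat f)\ge cN\mu\big)\ge3/4 .$$
If the ball is honest on $\mathscr F$, then $\mathbb P_{f_\sigma}(\hat r^2\ge cN\mu)\ge3/4-\eta\ge1/4$. We conclude since $N\mu\asymp n^{-\gamma}$. □

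### 4.5. Proof of Corollary 3.3

Since $1-\gamma=(1+\xi)/(2\alpha+1+3\xi)$, we have
$$\gamma\le\tfrac45\iff\xi\ge\alpha-2,\qquad\gamma\le\kappa_1\iff\xi\le\alpha,\qquad\gamma<\kappa_2\iff\xi<2\beta\iff\theta<\tfrac12 .$$
With Theorem 3.2, the first equivalence proves the second assertion. The second equivalence shows that trusting $\mathscr B$ is not enough when $\xi>\alpha$.

Suppose that $\xi\le\alpha$. By (4.1) and (1.1),
$$\frac{2\alpha\theta}{1-\theta}\le1+\xi\le1+\alpha<2\alpha .$$
Thus $\theta<1/2$ and $\kappa_2>\gamma$. It follows that $\ell_nn^{-\kappa}=O(n^{-\gamma})$ in both zones, which proves the first assertion.

For the third assertion, necessity follows from the first two. For sufficiency, take the larger of the two radii around the same centre $\tilde f$. □

## References

[ADK15] J. Acharya, C. Daskalakis and G. Kamath. Optimal testing for properties of distributions. *Advances in Neural Information Processing Systems*, 28, 2015.

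[Bar04] Y. Baraud. Confidence balls in Gaussian regression. *The Annals of Statistics*, 32, 2004.

[BBL05] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

[Bel21] P. C. Bellec. Adaptive confidence sets in shape restricted regression. *Bernoulli*, 27, 2021.

[BN13] A. D. Bull and R. Nickl. Adaptive confidence sets in $L^2$. *Probability Theory and Related Fields*, 156, 2013.

[BS67] M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 73, 1967.

[BW19] S. Balakrishnan and L. Wasserman. Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. *The Annals of Statistics*, 47, 2019.

[CC21] J. Chhor and A. Carpentier. Goodness-of-fit testing for Hölder-continuous densities: sharp local minimax rates. arXiv:2109.04346, 2021.

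[CL06] T. T. Cai and M. G. Low. Adaptive confidence balls. *The Annals of Statistics*, 34, 2006.

[DKN15] I. Diakonikolas, D. M. Kane and V. Nikishkin. Testing identity of structured distributions. *ACM-SIAM Symposium on Discrete Algorithms*, 2015.

[DKW18] C. Daskalakis, G. Kamath and J. Wright. Which distribution distances are sublinearly testable? *ACM-SIAM Symposium on Discrete Algorithms*, 2018.

[DL93] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[Düm03] L. Dümbgen. Optimal confidence bands for shape-restricted curves. *Bernoulli*, 9, 2003.

[HS95] N. W. Hengartner and P. B. Stark. Finite-sample confidence envelopes for shape-restricted densities. *The Annals of Statistics*, 23, 1995.

[IS03] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[Ler12] M. Lerasle. Adaptive non-asymptotic confidence balls in density estimation. *ESAIM: Probability and Statistics*, 16, 2012.

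[Li89] K.-C. Li. Honest confidence regions for nonparametric regression. *The Annals of Statistics*, 17, 1989.

[LS99] O. V. Lepski and V. G. Spokoiny. Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative. *Bernoulli*, 5, 1999.

[RV06] J. Robins and A. van der Vaart. Adaptive nonparametric confidence sets. *The Annals of Statistics*, 34, 2006.

[Sar24] M. Sart. About the optimal estimation of a density with infinite support under Hellinger loss. *Electronic Journal of Statistics*, 18:4526–4577, 2024.

[Tsy09] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
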